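# Noise Thresholds for Spectral Clustering via a Positive Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive spectral clustering recovers all large clusters of a hierarchical block matrix even when the noise grows with the number of points. This is the main theorem of Balakrishnan, Xu, Krishnamurthy and Singh, who prove it by entrywise eigenvector perturbation. We give a short proof that uses no perturbation theory and no random matrix theory. After a shift, a change of signs and a diagonal rescaling, the noisy similarity matrix has an entrywise positive square. Perron's theorem then determines the signs of its Fiedler vector. The proof covers the theorem at full strength, has explicit constants, and improves the dependence on the cluster separation.

## 1 Introduction

Hierarchical spectral clustering splits a data set according to the signs of a Laplacian eigenvector and then repeats on each part. A point placed on the wrong side is never moved back, so a guarantee for the hierarchy requires every sign to be correct.

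Balakrishnan et al. [2] proved such a guarantee for a full-rank model with subgaussian noise. They estimate the eigengap and the eigenvector entries of the noiseless Laplacian, bound the operator norm of the noise, and apply the Davis–Kahan theorem. They then pass from an $\ell_2$ bound to an $\ell_\infty$ bound. The algorithm, however, uses only signs, and we show that these can be found directly.

This paper contributes:

- A deterministic criterion for a correct split, which asks that certain weighted inner products of rows be positive.
- A verification of this criterion by scalar tail bounds and summation by parts. The spectrum of the noiseless matrix is never used.
- A finite-sample form of Theorem 1 of [2], in which the exponents $5$ and $4$ of the separation parameter become $3$ and $3/2$.

## 2 Related Work and Definitions

The closest work is [2] itself. For *noiseless* matrices, its Lemma 6 subtracts a constant from the similarities and finds the signs by a Perron-type argument. We borrow that shift. We also borrow the observation that Assumption 3 below keeps the degrees above the Fiedler value. Noise destroys the entrywise sign pattern on which that lemma depends, and [2] turns to perturbation theory at this point. Our observation is that the pattern returns after squaring.

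Entrywise perturbation theory has since been developed through Neumann series [6] and leave-one-out arguments [1, 9]. Deng et al. [5] obtain the sharp threshold for Laplacians in the two-block stochastic block model. Like them, we divide the eigenvector equation by degree minus eigenvalue, and we bound the eigenvalue using the true cut. Lei et al. [10] treat hierarchies with block-constant edge probabilities. Bhaskara et al. [3] let the probabilities vary within two equal clusters, but not between them. Chen et al. [4] use Davis–Kahan for hierarchical distance matrices. Several of these results reach sparse regimes that ours does not. All of them bound the distance between an observed eigenvector and a reference vector, which is the step we remove.

It is well known that Perron–Frobenius theory extends to matrices with a positive power; see Noutsos [12]. Fasino and Tudisco [7, Theorem 4.2] combine a change of signs with a different extension to identify a cluster from a modularity matrix. Their criterion needs the transformed matrix to be nearly constant in Frobenius norm. Comparing rows by counting common neighbors is a classical clustering device, and Mukherjee and Zhang [11] analyze a spectral algorithm through entries of powers of a shifted adjacency matrix. For the Laplacian there is an extra difficulty: the inner products carry weights that depend on the noise.

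### 2.1 Definitions

We use the model of [2]. A binary hierarchy on $n$ points has root $C_0$, and each non-atomic cluster $C_s$ is partitioned into children $C_{s\cdot L}$ and $C_{s\cdot R}$.

**Definition 1** *A **noisy hierarchical block matrix** (noisy HBM) is a sum $W=A+R$ of symmetric matrices with the following properties.*

- *The **ideal** matrix $A$ is deterministic. Its entries between $C_{s\cdot L}$ and $C_{s\cdot R}$ lie in $[\alpha_s,\beta_s]$, and $\min\{\alpha_{s\cdot L},\alpha_{s\cdot R}\}>\beta_s$. For an atomic cluster, $\alpha_s$ is a lower bound on the entries inside it.*
- *The **noise** entries $R_{ik}$, $i\le k$, are independent and centered, with $\mathbb E e^{\theta R_{ik}}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$. Here $\sigma>0$.*

Thus distinct points of $C_s$ have ideal similarity at least $\alpha_s$, and $\alpha_s\ge\alpha_0$.

The definition in [2] mentions only independence within each row. The proof there uses joint independence, through the operator norm bound in its Lemma 13, and we adopt that reading. Appendix B shows that the theorem is false under the weaker one.

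**Definition 2** *The **degrees** of $W$ are $d_i=\sum_kW_{ik}$, and its **Laplacian** is $L=\operatorname{diag}(d)-W$. The **Fiedler value** $\mu$ is the least eigenvalue of $L$ on $\mathbf 1^\perp$. A **Fiedler vector** is a corresponding unit eigenvector in $\mathbf 1^\perp$.*

We write $M_i$ for the $i$th row of a matrix $M$, and $\|\cdot\|$ for the Euclidean norm.

## 3 Algorithm and Main Results

**Algorithm HS** [2]. Compute a Fiedler vector $u$ of $W$. Output $\{i:u_i\ge0\}$ and $\{i:u_i<0\}$, and recurse on the two principal submatrices.

The assumptions of [2] concern only the ideal matrix and the hierarchy.

**Assumption 1** *All entries of $A$ lie in $(0,\beta^*]$, for a constant $\beta^*$.*

**Assumption 2** *The sizes of sibling clusters have ratio at most a constant $\eta\ge1$.*

**Assumption 3** *At every split, $\gamma_s:=\min\{\alpha_{s\cdot L},\alpha_{s\cdot R}\}-\beta_s-\eta(\beta_s-\alpha_s)>0$.*

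Let $\mathcal S_m$ be the set of non-atomic clusters with at least $m$ points, and put
$$\kappa=\frac{\min_{s\in\mathcal S_m}\gamma_s}{1+\eta},\qquad \kappa^\star=\min(\alpha_0,\kappa).$$
As in [2], we take $\alpha_0>0$.

**Theorem 1** ([2, Theorem 1]) *Let $W$ be an $n\times n$ noisy HBM satisfying Assumptions 1–3. Let $m=\omega(\log n)$ and*
$$\sigma=o\left(\min\left(\kappa^{\star5}\sqrt{\frac m{\log n}},\ \kappa^{\star4}\sqrt[4]{\frac m{\log n}}\right)\right).$$
*For all large $n$, with probability at least $1-6/n$, HS exactly recovers every cluster of size at least $m$.*

We prove the following stronger statement.

**Theorem 2** *Let $W$ be an $n\times n$ noisy HBM satisfying Assumptions 1–3. Let $n\ge3$, $m\ge8\log n$ and*
$$\sigma(\beta^*+\sigma)\le\frac{\kappa^3}{64\beta^*}\sqrt{\frac m{\log n}}.\tag{1}$$
*With probability at least $1-2/n^2$, HS reaches every cluster in $\mathcal S_m$ and splits it into its two children. If also*
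$$4\sigma<\alpha_0\sqrt{\frac m{(1+\eta)\log n}},\tag{2}$$
*then on the same event each of these clusters has a positive Fiedler value.*

We make two remarks.

1. Up to a constant depending on $\beta^*$, condition (1) allows
$$\sigma\lesssim\min\left(\kappa^3\sqrt{m/\log n},\ \kappa^{3/2}\sqrt[4]{m/\log n}\right).$$
2. Since $W$ may have negative entries, $L$ need not be positive semidefinite. The only purpose of (2) is to ensure that "Fiedler vector", "smallest non-constant eigenvector" and "second eigenvector" all mean the same thing. Theorem 1 therefore holds under each convention.

## 4 Proof Outline

The complete proof is in Appendix A. Here we describe the idea for one cluster of size $N$.

Let $z\in\{\pm1\}^N$ encode the true split. Choose $c$ between the ideal similarities across the split and those within its sides, and set
$$P_{ik}=z_iz_k(W_{ik}-c),\qquad \Delta=\operatorname{diag}(d_k-\mu).$$
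Every entry of $P$ has positive mean. Up to the signs $z$ and positive scale factors, the Fiedler vector is the top eigenvector of $K=\Delta^{-1/2}P\Delta^{-1/2}$. We want this eigenvector to be positive.

Nearly half the entries of $K$ may be negative. But $(K^2)_{ij}$ has the sign of
$$\sum_k\frac{P_{ik}P_{jk}}{d_k-\mu},$$
and in this sum the noise averages out. Ignoring the weights and $\kappa$, the signal has order $N$ and the noise has order $(\sigma+\sigma^2)\sqrt{N\log n}$. The term $\sigma$ accounts for the square root in Theorem 1, and the term $\sigma^2$ for the fourth root.

The weights depend on the noise, in particular through $\mu$. Their *order*, however, does not depend on $\mu$. After subtracting $R_{ik}$ from each $d_k$, the order does not depend on row $i$ either. Summation by parts therefore reduces the weighted noise to partial sums of conditionally independent variables.

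## 5 Discussion

The recovery theorem of [2] follows from Perron's theorem and scalar concentration. Our argument retains the fourth root in that theorem, so it does not close the gap to the minimax threshold of [2], which has a square root. It would be interesting to know whether higher powers of $K$ can close this gap by a comparably short argument. We have also not treated the separate $k$-way theorem of [2], which concerns an eigenspace rather than a sign pattern.

## References

[1] E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

[2] S. Balakrishnan, M. Xu, A. Krishnamurthy and A. Singh. Noise thresholds for spectral clustering. *Advances in Neural Information Processing Systems 24*, 2011.

[3] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali and W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315, 2024.

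[4] L. Chen, N. Josephs, E. D. Kolaczyk and L. Lin. Hierarchical clustering of networks via hierarchical distance matrices. arXiv:2607.29296, 2026.

[5] S. Deng, S. Ling and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780, 2020.

[6] J. Eldridge, M. Belkin and Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. arXiv:1706.06516, 2017.

[7] D. Fasino and F. Tudisco. Generalized modularity matrices. arXiv:1502.01139, 2015.

[8] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[9] L. Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798, 2019.

[10] L. Lei, X. Li and X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531, 2020.

[11] C. S. Mukherjee and J. Zhang. Detecting hidden communities by power iterations with connections to vanilla spectral algorithms. arXiv:2211.03939, 2022.

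[12] D. Noutsos. On Perron–Frobenius property of matrices having some negative entries. *Linear Algebra and its Applications*, 412:132–153, 2006.

## A Proofs of Theorems 1 and 2

We give a criterion for a correct split, bound the noise, and then check the criterion. We use two textbook facts.

- **Perron's theorem** [8, §8.2]. If a symmetric matrix has strictly positive entries, its largest eigenvalue is simple and has a strictly positive eigenvector.
- **The subgaussian tail bound.** If $X_k$ are independent with $\mathbb Ee^{\theta X_k}\le e^{\sigma^2\theta^2/2}$ for all $\theta$, then for any fixed vector $y$ and $t>0$,
$$\mathbb P\Big(\Big|\sum_ky_kX_k\Big|>t\|y\|\Big)\le2e^{-t^2/(2\sigma^2)}.$$

### A.1 A Criterion for a Correct Split

**Lemma 3** *Let $W$ be a symmetric $N\times N$ matrix with degrees $d_k$ and Fiedler value $\mu$. Given $z\in\{\pm1\}^N$ and $c\in\mathbb R$, put $P_{ik}=z_iz_k(W_{ik}-c)$ and $\Delta_k=d_k-\mu$. Suppose that*

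1. *$\mu\le cN$, and $\Delta_k>0$ for all $k$;*
2. *every row sum of $P$ is positive;*
3. *$\sum_kP_{ik}P_{jk}/\Delta_k>0$ for all $i\ne j$.*

*Then for every Fiedler vector $u$, the numbers $z_iu_i$ are all positive or all negative.*

**Proof** Let $Z=\operatorname{diag}(z)$ and $\Delta=\operatorname{diag}(\Delta_k)$. Since $\mu\le cN$, the matrix $L+c\mathbf 1\mathbf 1^\top-\mu I$ is positive semidefinite, and $u$ lies in its kernel. Conjugating it by $Z$ gives $\Delta-P$. Hence $K=\Delta^{-1/2}P\Delta^{-1/2}$ has largest eigenvalue $1$, with eigenvector $\Delta^{1/2}Zu$.

The off-diagonal entries of $K^2$ are positive by condition 3. Its diagonal entries are positive because no row of $P$ vanishes. By Perron's theorem, $K$ has a unique eigenvalue $\lambda$ of largest absolute value, which is simple and has a positive eigenvector $v$.

Sum the coordinates of $P\Delta^{-1/2}v=\lambda\Delta^{1/2}v$. The left side has positive sum by condition 2 and symmetry, so $\lambda>0$. Thus $\lambda$ is the largest eigenvalue of $K$, and $\Delta^{1/2}Zu$ is a multiple of $v$. □

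### A.2 Bounds on the Noise

Dividing $W$ by $\beta^*$ preserves (1) and (2), so we assume $\beta^*=1$. Diagonal entries do not affect a Laplacian, so we set $A_{ii}=1$ and $R_{ii}=0$.

Fix a true cluster $s\in\mathcal S_m$, with size $N$ and children $U,V$. All matrices, degrees and sums now refer to this cluster. Let $z$ equal $1$ on $U$ and $-1$ on $V$, and take $c=\beta_s+\kappa$. Then $P=B+E$, where
$$B_{ik}=z_iz_k(A_{ik}-c),\qquad E_{ik}=z_iz_kR_{ik}.$$

Put $t=4\sigma\sqrt{\log n}$. For each $i$, list the points $k\ne i$ in increasing order of $d_k-R_{ik}$, breaking ties by index. Call this the *$i$-th list*.

**Lemma 4** *With probability at least $1-2n^{-3}$, the following hold for all $i$.*

*(a) $|\sum_{k\in I}R_{ik}|\le t\sqrt{|I|}$ whenever $I$ is $U$, $V$ or a single point.*

*(b) $|\sum_{k\in I}E_{ik}y_k|\le t\|y\|$ for every initial segment $I$ of the $i$-th list and every $y\in\{B_j,E_j\}$ with $j\ne i$.*

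*(c) $\|E_i\|\le2\sigma\sqrt N$.*

**Proof** By the tail bound, each inequality in (a) fails with probability at most $2n^{-8}$. The same is true in (b): conditioning on the noise outside row and column $i$ fixes the $i$-th list and all $y_k$ with $k\ne i$. Together, (a) and (b) contain $N(N+2)+2N(N-1)^2\le2n^3$ inequalities.

For (c), let $g$ be an independent standard Gaussian. Then
$$\mathbb Ee^{R_{ik}^2/(4\sigma^2)}=\mathbb Ee^{gR_{ik}/(\sqrt2\sigma)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Markov's inequality gives $\mathbb P(\|E_i\|^2>4\sigma^2N)\le2^{N/2}e^{-N}\le e^{-N/2}\le n^{-4}$. The total failure probability is at most $4n^{-5}+n^{-3}\le2n^{-3}$. □

The next lemma inserts the random weights. It requires no further probability estimate.

**Lemma 5** *Suppose that (a)–(c) hold and $\delta:=\min_k\Delta_k\ge4\sigma\sqrt N$. Then for $i\ne j$ and $y\in\{B_j,E_j\}$,*
$$\Big|\sum_k\frac{E_{ik}y_k}{\Delta_k}\Big|\le\frac{2t\|y\|}\delta.$$

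**Proof** The term $k=i$ is zero. For $k\ne i$, put $w_k=1/(d_k-R_{ik}+t-\mu)$. By (a), this denominator lies in $[\Delta_k,\Delta_k+2t]$. Therefore
$$0<w_k\le1/\delta,\qquad|w_k-1/\Delta_k|\le2t/\delta^2.$$

The $w_k$ are non-increasing along the $i$-th list. Summation by parts writes $\sum_{k\ne i}w_kE_{ik}y_k$ as a combination of the partial sums in (b), with nonnegative coefficients that add up to $\max_kw_k$. Its absolute value is thus at most $t\|y\|/\delta$.

By Cauchy–Schwarz and (c), replacing $w_k$ with $1/\Delta_k$ changes the sum by at most $(2t/\delta^2)\cdot2\sigma\sqrt N\,\|y\|\le t\|y\|/\delta$. □

### A.3 Checking the Criterion

We work on the event of Lemma 4. Let $a=\min\{\alpha_{s\cdot L},\alpha_{s\cdot R}\}$. We have $0<\beta_s<a\le1$ and $a-\beta_s\ge\gamma_s\ge2\kappa$, so
$$\kappa\le B_{ik}\le1\quad\text{for all }i,k.\tag{3}$$
Since $N\ge m$ and $\kappa\le1$, hypothesis (1) gives
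$$t(1+\sigma)\sqrt N\le\frac{\kappa^3N}{16},\qquad\text{and hence}\qquad\varepsilon:=t\sqrt{2N}\le\frac{\kappa N}4.\tag{4}$$
By (a), every row sum of $R$ or of $E$ has absolute value at most $t(\sqrt{|U|}+\sqrt{|V|})\le\varepsilon$.

**Condition 1.** Suppose the child containing $k$ has $p$ points and the other has $q$. Then $q\le\eta p$ and $p\ge N/(1+\eta)$, so
$$\sum_l(A_{kl}-\beta_s)\ge p(a-\beta_s)-q(\beta_s-\alpha_s)\ge p\gamma_s\ge\kappa N.$$
Consequently $cN-\varepsilon\le d_k\le N+\varepsilon$.

To bound $\mu$, assume by symmetry that $|V|\ge N/2$. The Rayleigh quotient of $\mathbf 1_U-\frac{|U|}N\mathbf 1$, together with (a), gives
$$\mu\le\frac N{|U||V|}\sum_{i\in U,\,k\in V}W_{ik}\le\beta_sN+\frac{Nt}{\sqrt{|V|}}\le\beta_sN+\varepsilon\le cN.$$
It follows that $\delta\ge\kappa N-2\varepsilon\ge\kappa N/2>0$.

**Condition 2.** By (3) and (4), every row sum of $P=B+E$ is at least $\kappa N-\varepsilon>0$.

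**Condition 3.** Any two degrees differ by at most $N-cN+2\varepsilon\le N$. Hence $\Delta_k\le\delta+N\le3\delta/\kappa$, and (3) yields
$$\sum_k\frac{B_{ik}B_{jk}}{\Delta_k}\ge\frac{\kappa^3N}{3\delta}.$$
Since $\delta\ge\varepsilon\ge4\sigma\sqrt N$, Lemma 5 applies to the other three terms in the expansion of $(B_{ik}+E_{ik})(B_{jk}+E_{jk})$. By (3), (c) and (4), their total contribution has absolute value at most
$$\frac{2t}\delta\big(\|B_i\|+\|B_j\|+\|E_j\|\big)\le\frac{4t(1+\sigma)\sqrt N}\delta\le\frac{\kappa^3N}{4\delta}.$$
This proves condition 3.

By Lemma 3, the signs of any Fiedler vector of this cluster separate $U$ from $V$.

### A.4 Final Steps

**Proof of Theorem 2** There are fewer than $n$ non-atomic clusters, and they are deterministic sets. With probability at least $1-2/n^2$, the event of Lemma 4 therefore holds for every cluster in $\mathcal S_m$. All ancestors of a cluster in $\mathcal S_m$ also belong to $\mathcal S_m$. By induction from the root, HS reaches each of these clusters and splits it correctly.

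Now assume (2), and fix one such cluster. Let $e_i$ be the sum of $W_{ik}$ over the child not containing $i$. That child has $q\ge m/(1+\eta)$ points, so (a) and (2) give $e_i\ge\alpha_0q-t\sqrt q>0$. Since $(Lz)_i=2z_ie_i$,
$$\mu\sum_iz_iu_i=z^\top Lu=2\sum_ie_iz_iu_i.$$
The numbers $z_iu_i$ are nonzero and share a sign, so $\mu>0$. □

**Proof of Theorem 1** Write $r=\sqrt{m/\log n}$. Recall that $\kappa^\star\le\kappa\le\beta^*$ and $\kappa^\star\le\alpha_0$, and that $\beta^*$ and $\eta$ are constants. The hypothesis on $\sigma$ gives
$$\sigma=o(\kappa^3r),\qquad\sigma^2=o(\kappa^3r),\qquad\sigma=o(\alpha_0r).$$
So (1), (2) and $m\ge8\log n$ hold for large $n$. Every cluster of size at least $m$ is the root or a child of a cluster in $\mathcal S_m$, and Theorem 2 applies. □

## B An Example with Only Row-wise Independence

This example justifies our reading of the noise model. It is not used in the proof.

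Let $n$ be a power of two, and take a perfectly balanced hierarchy with $\alpha_s=\beta_s=1-2^{-h-1}$ at depth $h$. Let $m=n/2$ and $\sigma=10$. Then $\kappa^\star=1/16$, so the numerical hypotheses of Theorem 1 hold.

Draw independent uniform signs $\xi_1,\dots,\xi_n$. Set $R_{ik}=10\xi_i\xi_k$ for $i\ne k$, and $R_{ii}=0$. The entries of each row are independent, centered and subgaussian with parameter $10$. The Laplacian of $W$ is
$$L=M-10\,\xi\xi^\top,\qquad M=L_A+10\Big(\sum_k\xi_k\Big)\operatorname{diag}(\xi),$$
where the Laplacian $L_A$ of $A$ satisfies $0\preceq L_A\preceq nI$.

Let $z$ encode the first split. With probability tending to one, $|\sum_k\xi_k|\le n/10$, and $\xi$ agrees with $z$ on between $0.45n$ and $0.55n$ points. On this event $M$ has operator norm at most $2n$, so the least eigenvalue of $L$ is at most $-8n$. Being negative, it is the Fiedler value, and every Fiedler vector $u$ satisfies $(\xi^\top u)^2\ge0.6n$.

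If $u$ gave the correct split, Cauchy–Schwarz would give
$$(\xi^\top u)^2=\Big(\sum_{i:\,\xi_i=z_i}|u_i|-\sum_{i:\,\xi_i\ne z_i}|u_i|\Big)^2\le0.55n,$$
a contradiction. Thus HS fails at the first split with probability tending to one.
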